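# The integrated Bernstein bias characterizes uniformly calibrated inference for linear copula functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which linear functionals of a copula admit correctly calibrated confidence bounds when nothing is assumed about the copula. The functionals are integrals against a finite signed measure in any fixed dimension, and the data are i.i.d. with unknown continuous margins. Let $b_m$ be the largest change, over all copulas, that Bernstein smoothing of degree $m$ produces in the functional. We prove that $b_m=o(m^{-1/2})$ is necessary and sufficient for each of four properties, all uniform over the model: asymptotic normality of the empirical copula estimator, existence of an asymptotically unbiased root-$n$ estimator, consistency of the smoothed beta bootstrap, and existence of any root-$n$ one-sided confidence bound with asymptotically exact coverage. The equivalence extends to rates. For $0<\gamma\le1/2$, some such bound has worst-case coverage error at most $n^{-\gamma+o(1)}$ if and only if $b_m\le m^{-1/2-\gamma+o(1)}$, and a slightly randomized beta bootstrap bound then attains this rate. At a fixed threshold $0<p<1$, the optimal coverage error is $n^{-1/2+o(1)}$ for the lower-tail Spearman's rho, whereas it stays bounded away from zero for two natural lower-tail versions of Kendall's tau.

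## 1. Introduction

Many rank-based measures of concordance are, up to normalization, integrals of the copula. Spearman's rho integrates it over the unit square, Spearman's footrule and Gini's gamma integrate it along diagonals, and Blomqvist's beta evaluates it at one point. The lower-tail Spearman's rho of Schmid and Schmidt [20],
$$
\rho(p)=\frac{\int_{[0,p]^2}C(u,v)\,du\,dv-p^4/4}{p^3/3-p^4/4},\qquad p\in(0,1],
$$
is a local member of the same class. All of them are estimated by substituting the empirical copula for $C$.

Lyu, Ouimet and Susam [15] estimate $\rho(p)$ from the empirical Bernstein copula and justify a smoothed beta bootstrap. They assume that the true copula has continuous partial derivatives and that its integrated Bernstein bias is $O(1/m)$. In their simulations, none of four competing methods is well calibrated across all families and thresholds. They leave a Kendall-type version for future work, and describe their choice of the Spearman functional as a matter of tractability. This raises the question of which targets allow uniform calibration by any method at all, and how accurate it can be.

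Existing theory gives sufficient conditions, beginning with Ruymgaart, Shorack and van Zwet [19]. Fermanian, Radulović and Wegkamp [7] and Segers [21] assume smoothness of the copula, and Kiriliouk, Segers and Tsukahara [14] validate the beta bootstrap under the condition of [21]. Bücher, Segers and Volgushev [2] require continuous derivatives only almost everywhere. Van der Vaart and Wellner [24] and Radulović, Wegkamp and Zhao [18] allow any fixed copula but require a continuously differentiable score. The latter authors ask for a characterization of the admissible classes of scores.

Necessary conditions have come from differentiability. Van der Vaart [23] relates it to the existence of regular estimators. For directionally differentiable functionals, a nonlinear derivative makes the bootstrap inconsistent [5, 6] and rules out locally asymptotically unbiased or quantile-unbiased estimators [10]. These results presuppose a limit law or a directional derivative. Proposition 2.3 below shows that valid inference can exist without a limit law.

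We show that the deciding quantity is the integrated Bernstein bias of [15], maximized over copulas. It governs the unsmoothed estimator, the bootstrap, and every competing procedure. Its decay exponent also determines the best attainable coverage error, down to the rate $n^{-1/2}$, and a randomized beta bootstrap attains that exponent for every linear functional. This is a statistical counterpart of the inverse theorem of Berens and Lorentz [1] for Bernstein polynomials. Approximation theory has been used to study estimation bias in binomial models [11], and worst-case coverage error has been studied for other parameters in [3, 9]. The proofs borrow the weight $\sqrt{u(1-u)}$ of Ditzian and Totik [4] and a maximal function of Peetre's type [16].

Section 2 introduces the criterion and treats estimation. Section 3 treats the bootstrap and confidence bounds. Section 4 compares the lower-tail Spearman and Kendall functionals, and Section 5 lists the limitations. All proofs are in the appendix.

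## 2. Estimation of linear copula functionals

Fix $d\ge2$. Let $\mathcal C$ be the set of $d$-variate copulas, extended to $\mathbb R^d$ as distribution functions, and let $\Pi$ and $M$ be the independence and comonotone copulas. The observations are i.i.d. from some $P$ in the set $\mathcal H$ of all distributions with continuous margins. With $R_{ij}$ denoting the marginal ranks, the empirical copula is
$$
C_n(u)=\frac1n\sum_{i=1}^n\prod_{j=1}^d\mathbf 1\{R_{ij}/n\le u_j\}.
$$
For a finite signed Borel measure $\mu$ on $[0,1]^d$, the target is
$$
T(C)=\int C\,d\mu=\int f\,dC,\qquad f(x)=\mu([x_1,1]\times\dots\times[x_d,1]).
$$
Thus $T(C_n)$ is the linear rank statistic with score $f$. We assume throughout that $T$ is not constant on $\mathcal C$, and write $T(P)$ for its value at the copula of $P$.

### 2.1. The worst-case integrated Bernstein bias

The Bernstein operator is $B_mH(u)=\mathsf E\,H(S_1/m,\dots,S_d/m)$, where the $S_j$ are independent binomial variables with parameters $(m,u_j)$. Define
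$$
b_m=\sup_{C\in\mathcal C}|T(B_mC)-T(C)|.
$$
Polynomial copulas are dense in $\mathcal C$, so restricting the supremum to them does not change it. Since copulas are Lipschitz, $b_m=O(m^{-1/2})$ for every $\mu$. The criterion asks for any improvement on this rate.

**Condition B.** As $m\to\infty$, $b_m=o(m^{-1/2})$.

The empirical copula is within $d/n$ of its multilinear interpolation $\check C_n$, which is a copula. Hence, for every sample and every degree,
$$
|T(B_mC_n)-T(C_n)|\le b_m+O(1/n). \tag{2.1}
$$
We therefore state the results for $T(C_n)$. They transfer to the Bernstein estimator with an additional error of order $\sqrt n\,b_m+n^{-1/2}$.

### 2.2. Asymptotic properties

Let $\mathcal L_n(C)$ be the law of $\sqrt n\{T(C_n)-T(C)\}$, and let $W$ be the Wasserstein distance of order one. An estimator $\widehat T_n$ is called *root-$n$* if $\sup_{P\in\mathcal H}\mathsf E_P\{\widehat T_n-T(P)\}^2=O(1/n)$. It may be randomized and need not be based on ranks.

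**Theorem 2.1 (Uniform asymptotic normality).** *The following are equivalent.*

*(i) Condition B holds.*

*(ii) There are numbers $\sigma_n(C)\ge0$ such that $\sup_{C\in\mathcal C}W\{\mathcal L_n(C),N(0,\sigma_n^2(C))\}\to0$.*

*(iii) Some root-$n$ estimator satisfies $\sup_{P\in\mathcal H}|\mathsf E_P\widehat T_n-T(P)|=o(n^{-1/2})$.*

In particular, if the plug-in estimator has a first-order bias in the worst case, no correction can remove that bias while retaining the root-$n$ rate.

Condition B fails when $d=2$ and $\mu\ge0$ charges the open diagonal. Indeed, $B_mM\le M$ and $(M-B_mM)(u,u)\sim\{u(1-u)/(\pi m)\}^{1/2}$, so Fatou's lemma applies. This covers Blomqvist's beta, the footrule, Gini's gamma, and $C(p,p)/p$ for $0<p<1$. The next result gives a broad sufficient condition.

**Proposition 2.2.** *Suppose that, under $|\mu|$, each coordinate has an absolutely continuous distribution and, given any one coordinate, each other coordinate has an atomless conditional distribution almost everywhere. Then Condition B holds. In particular, it holds whenever $\mu$ has a Lebesgue density.*

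Condition B does not imply convergence in distribution, so the variance in Theorem 2.1 must be allowed to depend on $n$.

**Proposition 2.3.** *There is a probability measure $\mu$ on $[0,1]^2$ satisfying Condition B, and a copula $C$ with bounded density, such that $\mathcal L_n(C)$ has no weak limit.*

## 3. Confidence bounds via the smoothed beta bootstrap

Fix $\alpha\in(0,1)$. A lower confidence bound $L_n$ is any statistic, possibly randomized. Its coverage error is
$$
e_n=\sup_{P\in\mathcal H}\big|\mathsf P_P\{L_n\le T(P)\}-(1-\alpha)\big|.
$$
A coin toss between $-\infty$ and $+\infty$ has $e_n=0$, so some accuracy must be required. We call $L_n$ *informative* if there are $R,\eta>0$ such that, for all large $n$,
$$
\inf_{P\in\mathcal H}\mathsf P_P\{|L_n-T(P)|\le R/\sqrt n\}\ge\eta .
$$
The same definitions apply to nonlinear functionals.

The empirical beta copula $C_n^\beta=B_nC_n$ is a copula [22]. Let $C_n^\#$ be the empirical copula of $n$ independent draws from it, and let $\mathcal L_n^\#$ be the conditional law of $\sqrt n\{T(C_n^\#)-T(C_n)\}$ given the data. For any fixed $\varsigma>0$, however small, set
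$$
L_n^\#=T(C_n)+(\varsigma\xi-q^\#)/\sqrt n .
$$
Here $\xi$ is an independent standard normal variable and $q^\#$ is the $(1-\alpha)$-quantile of $\mathcal L_n^\#*N(0,\varsigma^2)$. Some randomization is unavoidable for a bound based on $C_n$, because $C_n$ is deterministic when $C=M$.

**Theorem 3.1 (Bootstrap validity and calibration).** *Each of the following is equivalent to Condition B.*

*(iv) The beta bootstrap is uniformly consistent: $\sup_{C\in\mathcal C}\mathsf E_C\,W\{\mathcal L_n^\#,\mathcal L_n(C)\}\to0$.*

*(v) Some informative bound has $e_n\to0$.*

*In that case, $L_n^\#$ is such a bound.*

Thus, if any method is uniformly calibrated at a single confidence level, then $L_n^\#$ is uniformly calibrated at every level. Away from degenerate copulas, no randomization is needed.

**Corollary 3.2 (Uniform coverage).** *Suppose that Condition B holds and that the degree $m=m(n)$ satisfies $\sqrt n\,b_m\to0$. Let $c^\#$ be the conditional $(1-\alpha)$-quantile of $|T(B_mC_n^\#)-T(B_mC_n)|$. For every $\sigma_0>0$, the coverage of the interval $T(B_mC_n)\pm c^\#$ tends to $1-\alpha$, uniformly over the copulas with $n\,\mathsf{Var}\{T(C_n)\}\ge\sigma_0^2$.*

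The next theorem shows that the Bernstein bias also determines the attainable accuracy.

**Theorem 3.3 (Optimal rates).** *For $0<\gamma\le1/2$, the following are equivalent.*

*(a) $b_m\le m^{-1/2-\gamma+o(1)}$.*

*(b) For suitable $\sigma_n(C)$, the supremum in Theorem 2.1(ii) is at most $n^{-\gamma+o(1)}$.*

*(c) Some root-$n$ estimator has worst-case bias at most $n^{-1/2-\gamma+o(1)}$.*

*(d) The bootstrap bound $L_n^\#$ has $e_n\le n^{-\gamma+o(1)}$.*

*(e) Some informative bound has $e_n\le n^{-\gamma+o(1)}$.*

In this range of exponents, studentization, subsampling and bootstrap iteration cannot improve on $L_n^\#$ by a power of $n$. The bound $L_n^\#$ requires no knowledge of $\gamma$.

## 4. Application to lower-tail concordance

Let $d=2$ and $(U,V)\sim C$. Consider
$$
T_\kappa(C)=\mathsf E\{(p-U)_+^\kappa(p-V)_+^\kappa\},\qquad 0<\kappa\le1 .
$$
The functional $T_1(C)=\int_{[0,p]^2}C(u,v)\,du\,dv$ is $\rho(p)$ up to an increasing affine map, and $T_\kappa(C)\to C(p,p)$ as $\kappa\downarrow0$. The natural Kendall-type functionals are
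$$
\mathcal K(p)=\int_{[0,p]^2}C\,dC,\qquad \tau(p)=\frac{4\mathcal K(p)}{C(p,p)^2}-1 .
$$
The second is Kendall's tau conditionally on $\{U\le p,V\le p\}$. We set it to zero if $C(p,p)=0$.

**Theorem 4.1 (Local Spearman and local Kendall functionals).** *Fix $0<p<1$.*

*(a) For $T_\kappa$, one has $b_m=O(m^{-(1+\kappa)/2})$. The bound $L_n^\#$ has $e_n\le n^{-\kappa/2+o(1)}$, and every informative bound has $e_n\ge n^{-\kappa/2-o(1)}$.*

*(b) Every informative bound for $\mathcal K(p)$ or $\tau(p)$ has $\liminf e_n>0$.*

*Both lower bounds remain true if $\mathcal H$ is replaced, in the definitions of Section 3, by the distributions on $[0,1]^2$ with a density between $1/4$ and $2$.*

For $\kappa=1$, the proof gives $b_m\le K/m$ with one constant for all $p\in(0,1]$. The integrated-bias assumption of [15] therefore holds for every copula. By Corollary 3.2, the pointwise coverage result of [15] needs no derivative assumption either.

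Part (b), which is in the spirit of Hirano and Porter [10], gives a statistical reason to prefer the local Spearman functional to these two Kendall functionals. Part (a) shows that every exponent in Theorem 3.3 occurs.

## 5. Summary and outlook

For linear copula functionals, one deterministic sequence decides whether uniformly calibrated root-$n$ confidence bounds exist. Down to the rate $n^{-1/2}$, it also fixes the exponent of their optimal coverage error, and the randomized beta bootstrap attains this exponent.

The impossibility statements concern one-sided bounds, and hence equal-tailed intervals. They do not exclude conservative procedures, and they do not address intervals calibrated only in total coverage. The rates are determined up to factors $n^{o(1)}$. The functional is held fixed, so the regime $p\downarrow0$ is not covered. A criterion for general nonlinear functionals remains open.

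## Appendix A. Proof of the main results

We scale $\mu$ to have total variation at most one. The constants $K,c>0$ may change from line to line. They never depend on the copula, on $n$ or $m$, or on the scales $h$ and $\varepsilon$.

Two standard facts are used. First, $\sqrt n\|C_n-C\|_\infty$ has moments of every order bounded uniformly in $n$ and $C$. This follows from Kiefer's sub-Gaussian bound for multivariate empirical distribution functions [13] and the Lipschitz property of copulas. Second, for i.i.d. centered variables with $|Y_i|\le K_0$, the main theorem of [8] gives
$$
W\Big\{\operatorname{law}\Big(n^{-1/2}\sum_{i=1}^n Y_i\Big),N(0,\mathsf{Var}\,Y_1)\Big\}\le K_0/\sqrt n. \tag{A.1}
$$

Put $w(u)=\sqrt{u(1-u)}$, and write $z\,w(u)$ for the vector $(z_jw(u_j))_j$. If $Z$ is standard normal in $\mathbb R^d$, then (A.1), applied to each binomial coordinate, yields
$$
|B_mC(u)-\mathsf E\,C\{u+m^{-1/2}Z\,w(u)\}|\le d/m. \tag{A.2}
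$$
For $C\in\mathcal C$ and $z\in[-1,1]^d$, define
$$
J(t)=\int C\{u+tz\,w(u)\}\,d\mu(u),\qquad \Omega(h)=\sup_{C,z}|J(h)+J(-h)-2J(0)| .
$$
Then $\Omega(h)\le dh$. By (A.2) and the symmetry of $Z$, we have $b_m\le\frac12\mathsf E\,\Omega(|Z|_\infty/\sqrt m)+d/m$. Dominated convergence gives, for $1<a\le2$,
$$
\Omega(h)=o(h)\ \Rightarrow\ \text{Condition B},\qquad \Omega(h)=O(h^a)\ \Rightarrow\ b_m=O(m^{-a/2}). \tag{A.3}
$$

### A.1. Direct estimates

Let $\omega(x)=\arcsin\sqrt x$. Write $D_j=2w(x_j)\partial_j$ for differentiation with respect to $\omega(x_j)$, and put $\Delta(x,y)=\max_j|\omega(x_j)-\omega(y_j)|$. For $0<h\le1$, define
$$
\varphi_{h,u}(x)=\mathsf P\big[\sin^2\{\omega(u)+hZ_1/2\}\ge x\big],\qquad f_h(x)=\int\prod_j\varphi_{h,u_j}(x_j)\,d\mu(u).
$$
We have $\sin^2\{\omega(u)+hZ_1/2\}=u+hZ_1w(u)+O(h^2Z_1^2)$. Hence (A.2) implies
$$
\sup_{C\in\mathcal C}\Big|\int f_h\,dC-T(C)\Big|\le b_m+K/m,\qquad h=m^{-1/2}. \tag{A.4}
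$$
In the coordinate $\omega$, the function $\varphi_{h,u}$ is the survival function of a normal variable folded into $[0,\pi/2]$. Therefore
$$
|D^k\varphi_{h,u}(x)|\le K_kh^{-k}e^{-|\omega(x)-\omega(u)|/h},\qquad k\ge1. \tag{A.5}
$$

Remove the additive part of $f_h$ by setting
$$
f_h^\circ=f_h-\sum_j\int f_h\,dx_{-j}+(d-1)\int f_h\,dx .
$$
This function is orthogonal in $L^2(dx)$ to every sum of univariate functions, and $\int f_h^\circ\,dC=\int f_h\,d(C-\Pi)$ for every copula $C$. It is a signed mixture, of total weight at most $2d$, of products whose factors are $1$ or of the form $\varphi_{h,u}$.

A product of continuous nonincreasing $[0,1]$-valued factors is a mixture of indicators of lower orthants. Consequently, for distribution functions $H,H'$ on $[0,1]^d$ and $C\in\mathcal C$,
$$
\Big|\int f_h^\circ\,d(H-H')\Big|\le2d\|H-H'\|_\infty,\qquad \int|\partial_jf_h^\circ|\,dC\le2d. \tag{A.6}
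$$

Finally, define a maximal function and a seminorm by
$$
g^*(x)=\sup_y\frac{|Dg(y)|+|D^2g(y)|}{\{1+\sqrt n\,\Delta(x,y)\}^4},\qquad
A_n(g)=\sup_{C\in\mathcal C}\Big\{\int g^*\,dC+\|Dg\|_{L^2(C)}\Big\}.
$$

**Lemma A.1.** *Let $g=f_h^\circ$. There is a function $\sigma^2:\mathcal C\to[0,K]$ such that, for every $C$,*
$$
W\Big\{\operatorname{law}\Big(\sqrt n\int g\,d(C_n-C)\Big),N(0,\sigma^2(C))\Big\}+\mathsf E|\sigma^2(C_n^\beta)-\sigma^2(C)|\le K\,\frac{1+A_n(g)}{\sqrt n}.
$$

*Proof.* Take $X_i\sim C$, with empirical measure $P_n$, and put $\widehat X_{ij}=R_{ij}/n$. Given the data, let $\widetilde X_i$ have independent $\mathrm{Beta}(R_{ij},n+1-R_{ij})$ coordinates. The average of these conditional laws is $C_n^\beta$.

For a binomial variable $S$, Bernstein's inequality bounds every moment of $\sqrt S-\sqrt{\mathsf ES}$ by a constant depending only on its order. Moreover,
$$
|\omega(x)-\omega(y)|\le K\big(|\sqrt x-\sqrt y|+|\sqrt{1-x}-\sqrt{1-y}|\big).
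$$
Given $X_i$, the variable $R_{ij}-1$ is binomial with parameters $(n-1,X_{ij})$, and beta tail probabilities are binomial tail probabilities. Hence, for every $q\ge1$,
$$
\mathsf E\big[\Delta(X_i,\widehat X_i)^q+\Delta(X_i,\widetilde X_i)^q\,\big|\,X_i\big]\le K_qn^{-q/2}. \tag{A.7}
$$

*Linearization.* Let $\zeta_j=\omega(y_j)-\omega(x_j)$ and $\Delta=\Delta(x,y)$. Then $y_j-x_j=2w(x_j)\zeta_j+O(\zeta_j^2)$. Taylor's formula in the $\omega$-coordinates gives
$$
\Big|g(y)-g(x)-\sum_j\partial_jg(x)(y_j-x_j)\Big|\le K\Delta^2\Big\{(1+\sqrt n\Delta)^4g^*(x)+\sum_j|\partial_jg(x)|\Big\}.
$$
At $(x,y)=(X_i,\widehat X_i)$, the right side has mean at most $K\{1+A_n(g)\}/n$, by (A.6) and (A.7).

For $y\in[0,1]$, set
$$
k_j(x,y)=\partial_jg(x)(\mathbf 1\{y\le x_j\}-x_j),\qquad \chi_{j,H}(y)=\int k_j(x,y)\,dH(x).
$$
Then $\int k_j\,dy=0$ and $\int k_j^2\,dy=(D_jg)^2/4$. The average over $i$ of the $j$th linear term equals
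$$
\frac1n\sum_l\chi_{j,C}(X_{lj})+\frac1{n^2}\sum_{i,l}\{k_j(X_i,X_{lj})-\chi_{j,C}(X_{lj})\}.
$$
In the double sum, the diagonal contributes at most $K/n$ in $L^1$. The off-diagonal kernel is centered in both arguments, so it contributes at most $KA_n(g)/n$ in $L^2$.

Put $\psi_C(x)=g(x)+\sum_j\chi_{j,C}(x_j)$ and $\sigma^2(C)=\mathsf{Var}_C\,\psi_C$. We have shown that
$$
\mathsf E\Big|\int g\,d(C_n-C)-\int\psi_C\,d(P_n-C)\Big|\le K\{1+A_n(g)\}/n .
$$
Since $|\psi_C|\le K$, (A.1) bounds the first term in the lemma.

*Variance.* Both $\psi_C$ and $\psi_C^2$ are signed mixtures, of bounded total weight, of products of continuous nonincreasing $[0,1]$-valued functions. So, for every copula $C'$,
$$
|\sigma^2(C')-\sigma^2(C)|\le K\|C'-C\|_\infty+K\sum_j\|\chi_{j,C'}-\chi_{j,C}\|_{L^1[0,1]} .
$$
For $C'=C_n^\beta$, the first term has mean at most $K/\sqrt n$. By independence,
$$
\mathsf E\|\chi_{j,P_n}-\chi_{j,C}\|_{L^2[0,1]}^2\le A_n(g)^2/n .
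$$

It remains to compare $\chi_{j,C_n^\beta}$ with $\chi_{j,P_n}$. The function $k_j(x,\cdot)$ is $D_jg(x)$ times the step function equal to $\frac12\cot\omega$ on $[0,\sin^2\omega]$ and to $-\frac12\tan\omega$ elsewhere, where $\omega=\omega(x_j)$. This step function has $L^1$-norm at most $1/2$. It is $2$-Lipschitz in $\omega$ for that norm, since each level contributes $1/2$ and the moving jump contributes $1$. Hence
$$
\|k_j(y,\cdot)-k_j(x,\cdot)\|_{L^1}\le K\Delta(1+\sqrt n\Delta)^4g^*(x).
$$
Taking $(x,y)=(X_i,\widetilde X_i)$ and using (A.7) gives $\mathsf E\|\chi_{j,C_n^\beta}-\chi_{j,P_n}\|_{L^1}\le KA_n(g)/\sqrt n$. ∎

**Lemma A.2.** *Let $n^{-1/2}\le h\le1$. Then $A_n(f_h^\circ)\le K/h$. If $b_m=O(m^{-a/2})$ for some $1<a\le2$, and $h$ is a power of $1/2$, then $A_n(f_h^\circ)\le K_\delta h^{a-2-6\delta}$ for every $\delta\in(0,1)$.*

*Proof.* Let $g$ be one of the products making up $f_h^\circ$. By (A.5) and $\sqrt n\ge1/h$,
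$$
g^*(x)\le Kh^{-2}\sum_j\{1+|\omega(x_j)-\omega(u_j)|/h\}^{-4}.
$$
The integral of the right side under any copula is at most $K/h$. Also $|Dg|\le K/h$. This proves the first claim.

For the second, it suffices to prove the same bound for $g=f_h^\circ-f_{2h}^\circ$ with $h\le1/2$, and then to sum over dyadic scales.

*Step 1: an absolute integral bound.* Let $\nu\ge0$ be a measure of mass $|\nu|$ whose margins have densities $\nu_j\le1$. Then
$$
\frac\nu d+\Big\{1-\frac1d\sum_j\nu_j(x_j)+\frac{d-1}d|\nu|\Big\}dx
$$
is a copula measure, and $g$ integrates to zero under its second part. By (A.4), $|\int g\,d\nu|\le Kh^a$. Applying this to the restrictions of $\nu$ to $\{g>0\}$ and $\{g<0\}$ gives
$$
\int|g|\,d\nu\le Kh^a. \tag{A.8}
$$

*Step 2: local derivative bounds.* Partition $[0,\pi/2]^d$, in the $\omega$-coordinates, into $N^d$ equal cubes of side $\lambda\asymp h^{1+\delta}$. Let $\bar g_Q$ be the average of $|g|$ on a cube $Q$ with respect to $dx$. The weight $dx_j/d\omega_j=\sin2\omega_j$ is concave and nonnegative. On the middle half of each side, it is therefore at least a quarter of its maximum on that side.

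Choose an integer $k\ge2/\delta$ and rescale $Q$ to the unit cube. By (A.5), $g$ is then within $K(\lambda/h)^k\le Kh^2$, in $C^2$-norm, of a polynomial of degree less than $k$. All norms on such polynomials are equivalent, so
$$
\sup_Q\{\lambda|Dg|+\lambda^2|D^2g|\}\le K(\bar g_Q+h^2). \tag{A.9}
$$

*Step 3: summation.* Let $G_l(x)$ be the largest $\bar g_Q$ among the cubes whose indices differ by at most $l$, in each coordinate, from those of the cube containing $x$. Move the $C$-mass of each cube to a maximizing cube and spread it there proportionally to $dx$.

The $i$th interval of the partition has $x$-length of order $\lambda^2\min(i,N+1-i)$. The intervals within $l$ steps of it thus have total length at most $K(1+l)^2$ times its own. So the moved measure has marginal densities at most $K(1+l)^2$, and (A.8) gives
$$
\int G_l\,dC\le K(1+l)^2h^a .
$$
If the cubes of $x$ and $y$ are $l$ steps apart, then $1+\sqrt n\Delta(x,y)\ge ch^\delta(1+l)$. By (A.9),
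$$
\int g^*\,dC\le K\lambda^{-2}\Big\{h^2+h^{-4\delta}\sum_{l\ge0}(1+l)^{-4}\int G_l\,dC\Big\}\le Kh^{a-2-6\delta}.
$$
Similarly, $\int|Dg|^2dC\le Kh^{-1}\int|Dg|\,dC\le Kh^{a-2-\delta}$. Since $h^{a-2-\delta}\ge1$, the square root satisfies the required bound too. ∎

### A.2. Inverse estimates

Let $E_k(\Lambda,h)$ be the error of best uniform approximation of $\Lambda$ on $[-h,h]$ by polynomials of degree less than $k$. The next lemma shows that calibration forces such approximation.

**Lemma A.3.** *Let $\theta$ be any real functional on $\mathcal H$. Suppose that $e_n$ is either the coverage error of an informative bound, with constants $R,\eta$, or $\sqrt n$ times the worst-case bias of a root-$n$ estimator, in which case put $R=0$.*

*Let $P\in\mathcal H$ and $dP_{s,t}=(1+s\phi_1+t\phi_2)\,dP$, where $\phi_1,\phi_2$ are centered under $P$ and, for some $\ell\ge1$,*
$$
|\phi_1|\le K_0,\qquad h|\phi_2|\le1/4,\qquad \|\phi_2\|_{L^2(P)}\le\ell .
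$$
*Suppose that, for $|s|\le(R+2)/\sqrt n$ and $|t|\le h$,*
$$
|\theta(P_{s,t})-\theta(P)-s-\Lambda(t)|\le r,\qquad |\Lambda(t)|\le K_0|t| .
$$
*Then, for every $k\ge2$ and $n\ge n_0$,*
$$
E_k(\Lambda,h)\le K\big\{n^{-1/2}(\ell\sqrt n\,h)^k+n^{-1/2}e_n+r\big\}.
$$
*The constants $K,n_0$ depend only on $k$, $K_0$ and the procedure.*

*Proof.* For large $n$, the density $1+s\phi_1+t\phi_2$ is at least $1/2$. For a statistic $V$, a partial derivative of order $j\ge1$ of $\mathsf E_{s,t}V$ has the form
$$
\mathsf E_{s,t}\Big[V\sum_{i_1,\dots,i_j\text{ distinct}}\ \prod_{b=1}^j\frac{\phi_{a_b}}{1+s\phi_1+t\phi_2}(X_{i_b})\Big],\qquad a_b\in\{1,2\}.
$$
The factors are centered under $P_{s,t}$. By Cauchy–Schwarz, this derivative is bounded in absolute value by
$$
\operatorname{sd}_{s,t}(V)\,\sqrt{j!}\,(2n)^{j/2}\prod_b\|\phi_{a_b}\|_{L^2(P)}. \tag{A.10}
$$
In the estimator case, take $V$ to be the estimator. The Taylor polynomial of $t\mapsto\mathsf E_{0,t}V-\theta(P)$ then proves the lemma.

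Now consider an informative bound $L_n$. Put $Y=\ell\sqrt n\,h$, $\bar r=\sqrt n\,r$ and $\bar e=e_n+\bar r$. We may assume that $Y+\bar e$ is below a small constant. Otherwise the zero polynomial suffices, because $\sqrt n|\Lambda|\le K_0Y$.

Let $V=\sqrt n\{L_n-\theta(P)\}$ and $R'=R+1$. For $|x|\le1$ and $|y|\le Y$, define
$$
\Psi(x,y)=\frac1{2R'}\int_{-R'}^{R'}\mathsf P_{(v+x)/\sqrt n,\ y/(\ell\sqrt n)}(V\le v)\,dv-(1-\alpha).
$$
By (A.10), the derivatives of $\Psi$ of each fixed order are bounded by a constant.

Let $y=\ell\sqrt n\,t$. The definition of $e_n$ and monotonicity in $v$ give $\Psi(x,y)\ge-e_n$ at $x=-\sqrt n\Lambda(t)-\bar r$, and $\Psi(x,y)\le e_n$ at $x=-\sqrt n\Lambda(t)+\bar r$. Hence
$$
|\Psi\{-\sqrt n\Lambda(t),y\}|\le K\bar e. \tag{A.11}
$$

We next show that $\partial_x\Psi$ is bounded away from zero near the origin. For the allowed values of $s$,
$$
\prod_i\{1+s\phi_1(X_i)\}\ge\exp\Big\{-(R+2)\Big|n^{-1/2}\sum_i\phi_1(X_i)\Big|-(R+2)^2K_0^2\Big\}.
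$$
By Chebyshev's inequality, the right side exceeds a positive constant outside an event of $P$-probability at most $\eta/2$. Also $\mathsf P_P(|V|\le R)\ge\eta$. For $\bar r<\delta\le1$, Fubini's theorem now gives
$$
\Psi(-\delta,0)\ge-e_n+\frac1{2R'}\int_{-R'}^{R'}\mathsf P_{(v-\delta)/\sqrt n,\,0}(v-\delta+\bar r<V\le v)\,dv\ge-e_n+c_1(\delta-\bar r).
$$
By (A.11), $|\Psi(0,0)|\le K\bar e$. Taylor's formula therefore gives $-\partial_x\Psi(0,0)\ge c_1-K\delta-K\bar e/\delta$.

Fix a small $\delta$, and recall that $Y+\bar e$ is small. Then $\partial_x\Psi\le-c_1/4$ on $[-x_0,x_0]\times[-Y,Y]$ for some constant $x_0>0$. Since $|\Psi(0,y)|\le K(\bar e+Y)$, the equation $\Psi(x,y)=0$ has a unique solution $x=\zeta(y)$ in this rectangle. Implicit differentiation bounds the derivatives of $\zeta$ up to order $k$.

Finally, (A.11) gives $|\sqrt n\Lambda(t)+\zeta(y)|\le K\bar e$, and $\zeta$ is within $KY^k$ of its Taylor polynomial of degree $k-1$. ∎

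The proof uses informativeness only at $P$, and coverage only at the distributions $P_{s,t}$.

**Lemma A.4.** *Let $e_n$ be as in Lemma A.3, with $\theta=T$. If $e_n\to0$, then Condition B holds. If $e_n\le n^{-\gamma+o(1)}$ for some $0<\gamma\le1/2$, then $b_m\le m^{-1/2-\gamma+o(1)}$.*

*Proof.* Since $T$ is not constant, some polynomial copula $C^*$ has $T(C^*)\ne T(\Pi)$. Put
$$
G=\frac{C^*-\Pi}{T(C^*)-T(\Pi)} .
$$
This is the distribution function of a signed measure with bounded density $g_0$ and zero margins, and $T(G)=1$.

For $0<\varepsilon\le1$, let $w_\varepsilon=\min(w,w^2/\varepsilon)$. Then $w_\varepsilon^2$ is $2$-Lipschitz, and
$$
|w-w_\varepsilon|\le\varepsilon,\qquad |w_\varepsilon'|\le1/\varepsilon,\qquad \int_0^1 (w_\varepsilon')^2\le K\log(e/\varepsilon).
$$
Fix $C\in\mathcal C$, $z\in[-1,1]^d$ and $h\le\varepsilon/(8d)$. For $|t|\le h$, consider
$$
dP_{s,t}=\tfrac12\,dC+\Big\{\tfrac12+sg_0(x)-t\sum_jz_jw_\varepsilon'(x_j)\Big\}dx .
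$$
The base distribution $P=(C+\Pi)/2$ satisfies $d\Pi/dP\le2$. So the family has the form required in Lemma A.3, with $\ell^2=K\log(e/\varepsilon)$.

Its $j$th margin is $F_j(x)=x-tz_jw_\varepsilon(x)$. If $x_j=F_j^{-1}(u_j)$, then $x_j-u_j=tz_jw_\varepsilon(x_j)$. The Lipschitz bound for $w_\varepsilon^2$ gives $|w_\varepsilon(x_j)-w_\varepsilon(u_j)|\le2|t|$, and thus
$$
x_j=u_j+tz_jw(u_j)+O(\varepsilon h). \tag{A.12}
$$
The copula of $P_{s,t}$, evaluated at $u$, is
$$
\tfrac12C(x)+\tfrac12\Pi(x)+sG(x)-t\sum_jz_jw_\varepsilon(x_j)\prod_{l\ne j}x_l .
$$
Insert (A.12) and integrate against $\mu$. For a bounded number $c_z$, this yields
$$
T(P_{s,t})=T(P)+s+\tfrac12\{J(t)-J(0)\}+c_zt+O(\varepsilon h+|s|h).
$$
Lemma A.3 gives, uniformly in $C$ and $z$,
$$
E_k(J,h)\le K\big\{n^{-1/2}(\ell\sqrt n\,h)^k+n^{-1/2}e_n+\varepsilon h+n^{-1/2}h\big\}. \tag{A.13}
$$

Suppose first that $e_n\to0$. Fix $\varepsilon$, and take $k=2$ and $n=\lceil\varepsilon^2/h^2\rceil$. Since $\Omega(h)\le4\sup_{C,z}E_2(J,h)$, we obtain
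$$
\limsup_{h\to0}\Omega(h)/h\le K\varepsilon\log(e/\varepsilon).
$$
Let $\varepsilon\to0$ and apply (A.3).

Suppose next that $e_n\le n^{-\gamma+o(1)}$, and fix $1<a<1+2\gamma$. Choose $\delta>0$ with $(1-\delta)(1+2\gamma)>a$. Take $k\ge2/\delta$, $\varepsilon=8dh$ and $n=\lceil h^{-2+2\delta}\rceil$. For small $h$, (A.13) provides polynomials $\pi_h$ of degree less than $k$ with $|J-\pi_h|\le Kh^a$ on $[-h,h]$. For the remaining $h\le1$, the same holds with $\pi_h=0$.

The coefficients of $t^j$ in $\pi_h$ and $\pi_{2h}$ differ by at most $Kh^{a-j}$. Since $a<2$, dyadic summation shows that the coefficient of $t^j$ in $\pi_h$ is $O(h^{a-j})$ for every $j\ge2$. Hence $\Omega(h)=O(h^a)$, and (A.3) completes the proof. ∎

### A.3. The equivalences

*Proof of Theorems 2.1, 3.1 and 3.3.* Let $m\le n$ and $h=m^{-1/2}$. Take $\sigma^2$ from Lemma A.1 and put
$$
\delta_n=\sqrt n\,(b_m+b_n+1/m)+\{1+A_n(f_h^\circ)\}/\sqrt n .
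$$
By (A.4), applied to $C$ and $\check C_n$, and by (A.6),
$$
T(C_n)-T(C)=\int f_h^\circ\,d(C_n-C)+O(b_m+1/m).
$$
By (2.1), $\mathcal L_n^\#$ is the law $\mathcal L_n(C_n^\beta)$ shifted by at most $\sqrt n\,b_n+K/\sqrt n$. Apply Lemma A.1 to $C$ and, conditionally, to $C_n^\beta$. This gives
$$
W\{\mathcal L_n(C),N(0,\sigma^2(C))\}+\mathsf E\,W\{\mathcal L_n^\#,N(0,\sigma^2(C_n^\beta))\}+\mathsf E|\sigma^2(C_n^\beta)-\sigma^2(C)|\le K\delta_n. \tag{A.14}
$$

*Choice of $m$.* Under Condition B, choose $m$ with $m/n\to0$ so slowly that $\sqrt n(b_m+1/m)\to0$. The first part of Lemma A.2 gives $\delta_n\to0$, and (A.14) proves (ii) and (iv). Under (a), let $m$ be the largest power of $4$ not exceeding $n$. The second part of Lemma A.2 gives $\delta_n\le n^{-\gamma+o(1)}$, which proves (b).

*Coverage of $L_n^\#$.* For every $\mu$, the laws $\mathcal L_n(C)$ and $\mathcal L_n^\#$ have uniformly bounded first absolute moments. So $q^\#$ is bounded and $L_n^\#$ is informative.

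Let $F$ and $F^\#$ be the distribution functions of these two laws convolved with $N(0,\varsigma^2)$, and let $q=F^{-1}(1-\alpha)$. Then $F'\ge c$ on $[q-1,q+1]$, so
$$
\min(1,|q^\#-q|)\le K\|F^\#-F\|_\infty .
$$
With $V_n=\sqrt n\{T(C_n)-T(C)\}$, the coverage of $L_n^\#$ is $\mathsf E\,\Phi\{(q^\#-V_n)/\varsigma\}$, where $\Phi$ is the standard normal distribution function. Replacing $q^\#$ by $q$ gives exactly $1-\alpha$. Thus $e_n\le K\sup_C\mathsf E\|F^\#-F\|_\infty$.

The last expectation is at most $K\,\mathsf E\,W\{\mathcal L_n^\#,\mathcal L_n(C)\}$. It is also at most $K$ times the left side of (A.14), because both convolved normal variances are at least $\varsigma^2$. Hence (iv) implies (v), and (a) implies (d), which implies (e).

*The converses.* The distance $W$ dominates the difference of means, and $T(C_n)$ is root-$n$. So (ii) implies (iii), and (b) implies (c). By Lemma A.4, each of (iii) and (v) implies Condition B, and each of (c) and (e) implies (a). ∎

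*Proof of Corollary 3.2.* Take any sequence of admissible copulas, and pass to a subsequence along which the variances $\sigma^2(C)$ in (A.14) converge. By the uniform moment bounds, the limit is at least $\sigma_0^2$. By (2.1) and (A.14), the Bernstein root converges to the corresponding normal law, and its bootstrap version does so conditionally in probability. The quantiles of their absolute values therefore converge, and the coverage tends to $1-\alpha$. ∎

### A.4. The examples

Take $\varepsilon=8dh$ in (A.12). Fubini's theorem gives, for $|t|\le h$,
$$
J(t)=\int f\{x-tz\,w_\varepsilon(x)\}\,dC(x)+O(h^2). \tag{A.15}
$$
Below, $\operatorname{osc}_h$ denotes the modulus of continuity at scale $h$.

Suppose that $d=2$ and $f(u,v)=a(u)a(v)$, where $a$ is nonincreasing with values in $[0,1]$. A symmetric second difference of $f$ consists of two second differences of $a$, each multiplied by a value of $a$, and two products of first differences. Since the margins of $C$ are uniform, (A.15) gives
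$$
\Omega(h)\le K\Big\{\int_0^1\sup_{|r|\le h}|a(x+r)+a(x-r)-2a(x)|\,dx+h\operatorname{osc}_h(a)+h^2\Big\}. \tag{A.16}
$$
The supremum is restricted to $x\pm r\in[0,1]$.

*Proof of Proposition 2.2.* The positive and negative parts of $\mu$ inherit the hypothesis, so assume $\mu\ge0$. Disintegration gives $f(x)=\int_{x_j}^1p_j(y;x_{-j})\,dy$, where $p_j(y;\cdot)$ is the marginal density times the conditional survival function. By hypothesis, this function is continuous for almost every $y$. So $y\mapsto p_j(y;\cdot)$, extended by zero, is Bochner integrable in the separable space $C([0,1]^{d-1})$.

Changing one coordinate at a time, we obtain for $|r|_\infty\le h$
$$
\Big|f(x+r)-f(x)+\sum_jr_jp_j(x_j;x_{-j})\Big|\le\sum_j\int_{-h}^h\big\{\|p_j(x_j+y;\cdot)-p_j(x_j;\cdot)\|_\infty+\operatorname{osc}_hp_j(x_j;\cdot)\big\}\,dy .
$$
The $j$th term on the right depends only on $x_j$, so its integral is the same under every copula. That integral is $o(h)$, by continuity of translations in $L^1$ and dominated convergence. The linear terms cancel in a symmetric second difference. Thus (A.15) gives $\Omega(h)=o(h)$, and (A.3) applies. ∎

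*Proof of Proposition 2.3.* There is an atomless singular probability measure $\nu$ on $[0,1]$ whose distribution function has second differences that are uniformly $o(h)$ [12, 17]. Let $\mu=\nu\otimes\nu$ and $a(x)=\nu([x,1])$. By (A.16) and (A.3), Condition B holds.

Consider the copulas $C_\phi(u,v)=uv+\phi(u)v(1-v)$, where $\phi$ is $1$-Lipschitz and $\phi(0)=\phi(1)=0$. Their densities are at most $2$, and these functions $\phi$ form a compact metric space under the supremum norm. For fixed $n$, the first absolute moment of $\mathcal L_n(C_\phi)$ is continuous in $\phi$, because ties have probability zero.

Suppose that every sequence $\mathcal L_n(C_\phi)$ converges weakly. By uniform integrability, these moments converge to a function $s(\phi)$. By Baire's theorem, $s$ has a point of continuity $\phi$.

Fix $t\in[-1,1]$, and choose compact Lebesgue-null sets $N_k$ with $\nu(N_k)\to1$. Choose continuous $y_k:[0,1]\to[-1,1]$ that equal $t$ on $N_k$ and converge to $\phi'$ in $L^1(dx)$. Define $\phi_k(0)=0$ and
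$$
\phi_k'=\frac{y_k-\int y_k}{1+|\int y_k|}.
$$
Then $\phi_k\to\phi$ uniformly and $\phi_k'\to t$ in $L^1(\nu)$.

The copula $C_{\phi_k}$ has continuous partial derivatives $\dot C_1,\dot C_2$. By the weak convergence theorem of [21], $\frac\pi2s(\phi_k)^2$ is the variance, under $C_{\phi_k}$, of
$$
a(U)a(V)-\int\mathbf 1\{U\le u\}\dot C_1\,d\mu-\int\mathbf 1\{V\le v\}\dot C_2\,d\mu .
$$
As $k\to\infty$, this variance tends to $\mathsf{Var}_{C_\phi}\{Y-t\,c_\nu a(U)\}$, where $Y$ does not depend on $t$ and $c_\nu=\int v(1-v)\,d\nu>0$. The limit is a nonconstant quadratic in $t$. This contradicts the continuity of $s$ at $\phi$. ∎

*Proof of Theorem 4.1.* Let $a(x)=(p-x)_+^\kappa$, so that $\operatorname{osc}_h(a)\le h^\kappa$. The second differences in (A.16) are $O(h^\kappa)$ when $|x-p|\le2h$. Elsewhere they are $O(h^2|x-p|^{\kappa-2})$ if $\kappa<1$, and zero if $\kappa=1$. Hence $\Omega(h)\le Kh^{1+\kappa}$, with $K$ independent of $p$. The upper bounds follow from (A.3) and Theorem 3.3.

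For the lower bounds, put $p_0=\min(p,1-p)/2$ and define
$$
\beta=\tfrac12(\mathbf 1_{[0,p/2]}-\mathbf 1_{(p/2,p]}),\qquad
\chi=\mathbf 1_{(p-p_0,p]}-\mathbf 1_{(p,p+p_0]},
$$
$$
g=c_0(\mathbf 1_{[0,p/8]}-\mathbf 1_{(p/8,p/4]}),\qquad
\psi=\tfrac4p\mathbf 1_{(p/4,p/2]}-\tfrac2{1-p}\mathbf 1_{((1+p)/2,1]},
$$
where $c_0$ is chosen below. Let $P_{s,t}$ have density
$$
1+\{\chi(u)+sg(u)\}\beta(v)+t\psi(u)
$$
on $[0,1]^2$. For small $s,t$, this density lies in $[1/4,2]$. The second margin is uniform. The first marginal distribution function equals $u$ on $[0,p/4]$ and $u+t$ on the support of $\chi$. Lemma A.3 applies with a constant $\ell$.

(a) Put $c_\beta=\int a\beta>0$, and choose $c_0$ so that $c_\beta\int ag=1$. Direct integration gives the exact identity
$$
T_\kappa(P_{s,t})=\Big(\int a\Big)^2+s+\frac{c_\beta}{1+\kappa}\big\{(p_0-t)^{1+\kappa}-2(-t)_+^{1+\kappa}\big\}.
$$
Thus $r=0$ in Lemma A.3. The first term in braces is smooth near zero, while the second is homogeneous and not a polynomial. So $E_k(\Lambda,h)\ge c_kh^{1+\kappa}$ for $k\ge3$ and small $h$.

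Take $h=n^{-1/2-\delta}$ with $0<\delta<1/4$, and $k\ge1/\delta$. The lemma gives $e_n\ge cn^{-\kappa/2-2\delta}-K/n$. Since $\delta$ is arbitrary, (a) follows.

(b) Let $H$ be the distribution function of $P_{s,t}$. Its copula takes the value $H(p-t,p)=p^2$ at $(p,p)$. On this family, $\tau(p)$ is therefore an increasing affine function of
$$
\mathcal K(p)=\int_{[0,p-t]\times[0,p]}H\,dH ,
$$
and it suffices to treat $\mathcal K(p)$. For each sign of $t$, this expression is a polynomial in $(s,t)$ near the origin.

Let $\bar g$ and $\bar\beta$ be the primitives of $g$ and $\beta$ that vanish at zero. The derivative in $s$ at the origin is $2\int\bar g\int\bar\beta$, and we choose $c_0$ to make it one. The two one-sided derivatives in $t$ differ only through the moving limit of integration. Up to sign, their difference is
$$
2\int_0^p\{pv+p_0\bar\beta(v)\}\beta(v)\,dv=2p\int_0^pv\beta(v)\,dv\ne0 .
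$$
Lemma A.3 thus applies with $\Lambda(t)=c't+c''|t|$, where $c''\ne0$, and with $k=2$, $h=\delta/\sqrt n$ and $r=K/n$, for any $\delta\in(0,1]$. It gives
$$
c\,\delta\le K(\delta^2+e_n+n^{-1/2}).
$$
Choosing a small fixed $\delta$ proves that $\liminf e_n>0$. ∎
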